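# A Short Proof of Descent and Sparsity for the Regularized FOCUSS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rao, Engan, Cotter, Palmer, and Kreutz-Delgado showed that the regularized FOCUSS algorithm decreases an $\ell_{(p\le1)}$-regularized least squares cost and that its stable fixed points are sparse. We obtain both statements from one elementary inequality by making two substitutions. The proof needs no quadratic surrogate and no result on local minima. It applies to any real matrix, any fixed regularization parameter $\lambda>0$, and any $p\le1$. Here "stable" means locally attracting, and for $p\le0$, where the cost is infinite at a zero entry, the cost is taken over the current support.**

**We also show that Lyapunov stability implies sparsity when $p<1$, and that it need not when $p=1$.**

***Index Terms*—Descent functions, diversity measures, FOCUSS, iteratively reweighted least squares, sparsity, stability.**

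## I. Introduction

Reweighted least squares is a widely used way of representing a signal with a few columns of a large dictionary. The FOCUSS algorithm is a method of this type, developed for noiseless data in [2] and [3]. Rao *et al.* [1] derived a regularized version for noisy data. Their main result [1, Theorem 2] states that the regularized cost decreases at every step that moves the iterate, and that the stable fixed points have no more nonzero entries than there are measurements.

In [1], the two halves of this result are proved separately. For descent, the step is identified as the minimizer of a quadratic surrogate, which is compared with the cost using concavity of the penalty in the *squares* of the entries. Auxiliary functions also underlie later analyses of related iterations [5], [6]. For sparsity, stability is linked to local minimality, and local minima are reduced to those of a constrained problem treated in [4]. This step uses a second concavity property, in the *magnitudes* of the entries. Direct proofs that local minima are sparse are known for $0<p<1$ [7] and for a related strictly concave penalty [8].

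The goal of this paper is to show that the second concavity property is enough for the whole theorem. Combined with the linear equation that defines the step, it gives one inequality. Evaluating the inequality at the next iterate proves descent. Evaluating it at a null-space perturbation of a fixed point proves sparsity. The argument includes $p=1$, where local minima need not be sparse.

The ingredients are not new. The tangent bound that we use is the one behind reweighted $\ell_1$ methods [9], [10]. Perturbing a vector along the null space is a classical device, used for instance in [8], and the closing limit argument is standard for descent methods. Our contribution is to apply the $\ell_1$ tangent bound directly to the least squares step, in a form that gives both conclusions. We are not aware of an earlier proof along these lines.

The paper is arranged as follows. Section II describes the algorithm and the cost. Section III contains the complete proof and compares it with the earlier approach. Section IV, which that proof does not need, treats Lyapunov stability. Section V concludes.

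## II. The Regularized FOCUSS Algorithm

### A. The Iteration

Let $A$ be a real $m\times n$ matrix with columns $a_1,\dots,a_n$, and let $b\in\mathbb R^m$. Fix $p\le1$ and $\lambda>0$. The algorithm [1, eq. (14)] is $x_{k+1}=T(x_k)$, where

$$T(x)=D(x)A^T\big(AD(x)A^T+\lambda I\big)^{-1}b,\qquad D(x)=\operatorname{diag}\big(|x[i]|^{2-p}\big).\tag{1}$$

The inverse exists because $\lambda>0$. Write $z=T(x)$ and $u=(AD(x)A^T+\lambda I)^{-1}b$. Then $z=D(x)A^Tu$ and $Az+\lambda u=b$, that is,

$$z[i]=|x[i]|^{2-p}\,a_i^Tu,\qquad b-Az=\lambda u.\tag{2}$$

In particular, an entry that is zero stays zero.

A vector is *sparse* if it has at most $m$ nonzero entries. As in the original analysis of FOCUSS [2], a fixed point $x^*$ is *stable* if the iterates converge to $x^*$ from every starting point in some neighborhood of $x^*$. Every asymptotically stable fixed point has this property.

### B. The Cost Function

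Let $\phi(t)=t^p/p$ for $p\ne0$, and set

$$J(x)=\|Ax-b\|^2+2\lambda\sum_{i=1}^n\phi(|x[i]|).\tag{3}$$

This is the cost $\|Ax-b\|^2+\gamma\operatorname{sgn}(p)\sum_i|x[i]|^p$ of [1], in which $\lambda=\gamma|p|/2$. That formula degenerates at $p=0$, where we take the customary $\phi(t)=\ln t$. In every case $\phi'(t)=t^{p-1}$ is nonincreasing, so $\phi$ lies below its tangents:

$$\phi(s)-\phi(t)\ge s^{p-2}(s^2-st),\qquad s>0,\ t\ge0.\tag{4}$$

For $p\le0$ we have $\phi(0)=-\infty$, so entries already frozen at zero must be left out of the cost. For a vector supported in an index set $S$, let $J_S$ denote (3) with the sum restricted to $S$. If $p>0$, or if $S$ contains all indices, then $J_S=J$ and the subscript can be ignored. If $p\le0$ and the vector has a zero entry inside $S$, then $J_S=-\infty$.

## III. Descent and Sparsity

### A. Proof of the Main Result

We begin with the inequality from which both conclusions follow.

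*Lemma 1:* Let $x$ have support $S$, and let $z=T(x)$. If $y$ is supported in $S$ and $Ay=Az$, then

$$J_S(x)-J_S(y)\ \ge\ \|A(y-x)\|^2+2\lambda\sum_{i\in S}|x[i]|^{p-2}\,c_i,\tag{5}$$

where

$$c_i=z[i]\big(y[i]-x[i]\big)+x[i]^2-\big|x[i]\,y[i]\big|.$$

*Proof:* By (2), $b-Ay=\lambda u$, and $a_i^Tu=|x[i]|^{p-2}z[i]$ for $i\in S$. Squaring $b-Ax=(b-Ay)+A(y-x)$ therefore gives

$$\|Ax-b\|^2-\|Ay-b\|^2=\|A(y-x)\|^2+2\lambda\sum_{i\in S}|x[i]|^{p-2}z[i]\big(y[i]-x[i]\big).$$

For each $i\in S$, add $2\lambda$ times (4) with $s=|x[i]|$ and $t=|y[i]|$. □

We can now prove [1, Theorem 2].

*Theorem 1:* Let $A$ and $b$ be real, $p\le1$, and $\lambda>0$.

(a) If $x$ has support $S$ and $T(x)\ne x$, then $J_S(T(x))<J_S(x)$.

(b) If $x^*$ is a stable fixed point, then the columns of $A$ indexed by its support are linearly independent. In particular, $x^*$ is sparse.

*Proof:* (a) Take $y=z$ in Lemma 1. Then

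$$c_i=\tfrac12\big(z[i]-x[i]\big)^2+\tfrac12\big(|z[i]|-|x[i]|\big)^2.\tag{6}$$

Since $z\ne x$ and both vanish outside $S$, the right side of (5) is positive.

(b) Let $S$ be the support of $x^*$, and suppose that $Ah=0$ for some $h\ne0$ supported in $S$. Scale $h$ so that $y=x^*+h$ has the same signs as $x^*$ and the iterates $x_k$ started at $x_0=y$ converge to $x^*$. Take $x=z=x^*$ in Lemma 1. Then

$$c_i=x^*[i]\,y[i]-\big|x^*[i]\,y[i]\big|=0,$$

so $J_S(y)\le J_S(x^*)$.

Every $x_k$ has support $S$, because zeros persist and $x_k\to x^*$. Also $x_1\neq x_0$, because $x_0\ne x^*$. By (a) and the continuity of $J_S$ at $x^*$,

$$J_S(x^*)=\lim_{k\to\infty}J_S(x_k)\le J_S(x_1)<J_S(y)\le J_S(x^*),$$

which is a contradiction. □

### B. Comparison With the Earlier Approach

The shortest previous route known to us combines the descent proof of [1] with a direct null-space argument of the kind in [8]. It has four steps:

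1. Show that (1) minimizes the surrogate $Q(v)=\|Av-b\|^2+\lambda\sum_{i\in S}|x[i]|^{p-2}v[i]^2$.
2. Compare $Q$ with $J$ using concavity in the squared entries.
3. Show that a fixed point with dependent columns is not a strict local minimum, using concavity in the magnitudes.
4. Pass to the limit along the iterates.

The proof above keeps step 4 and replaces steps 1–3 by Lemma 1. It solves no minimization problem, and the only fact it uses about the penalty, apart from continuity, is (4).

The shorter argument also gives more. The assumption in [1] that any $m$ columns of $A$ are independent is not used. Moreover, (5) and (6) bound the decrease in one step by

$$J_S(x)-J_S(z)\ge\|A(z-x)\|^2+\lambda\sum_{i\in S}|x[i]|^{p-2}\Big[\big(z[i]-x[i]\big)^2+\big(|z[i]|-|x[i]|\big)^2\Big].\tag{7}$$

The surrogate gives the lower bound $Q(x)-Q(z)$, which is the right side of (7) without its last square. For $p=1$, (4) is an equality, and hence so is (7).

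## IV. Stability in the Sense of Lyapunov

Stability is not defined in [1], so we also examine its other common meaning. A fixed point $x^*$ is *Lyapunov stable* if, for each $\epsilon>0$, all iterates stay within $\epsilon$ of $x^*$ whenever the starting point is close enough to $x^*$.

### A. The Case $p<1$

Here sparsity follows under this meaning as well. The proof is the standard argument for instability by linearization, written out in full. For damped reweighted algorithms, the link between saddle points and unstable eigenvalues is studied in [11]. For (1), the relevant eigenvalue is exactly $2-p$.

*Theorem 2:* Let $A$ and $b$ be real, $p<1$, and $\lambda>0$. If $x^*$ is a Lyapunov stable fixed point, then the columns of $A$ indexed by its support are linearly independent.

*Proof:* Suppose that they are dependent. Since zeros persist, we may delete the other columns and assume that $x^*$ has no zero entry. Then $T$ is smooth near $x^*$, and (2) reads

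$$A^T\big(b-AT(x)\big)=\lambda D(x)^{-1}T(x).$$

Let $M$ be the Jacobian of $T$ at $x^*$, and put $\Pi=D(x^*)^{-1}$ and $\mu=2-p>1$. Differentiating at $x^*$ gives

$$(A^TA+\lambda\Pi)M=\mu\lambda\Pi.\tag{8}$$

Use the norm $\|v\|_*=(v^T\Pi v)^{1/2}$, and choose $h$ with $Ah=0$ and $\|h\|_*=1$. By (8), $Mh=\mu h$. Also by (8), $\|Mv\|_*^2\le\mu(Mv)^T\Pi v$ for every $v$, so the Cauchy–Schwarz inequality gives $\|Mv\|_*\le\mu\|v\|_*$.

By Taylor's theorem, there are $C,\eta>0$ such that

$$\|T(x^*+v)-x^*-Mv\|_*\le C\|v\|_*^2\qquad\text{for }\|v\|_*\le2\eta.$$

Put $K=4C/(\mu^2-\mu)$, and decrease $\eta$ so that $K\eta\le1/2$. For $0<\delta\le\eta$, start at $x_0=x^*+\delta h$, and write $\delta_k=\mu^k\delta$ and $e_k=x_k-x^*-\delta_kh$.

We claim that $\|e_k\|_*\le K\delta_k^2$ as long as $\delta_k\le\eta$. This is clear for $k=0$. If it holds at $k$ and $\delta_k\le\eta$, then $\|x_k-x^*\|_*\le2\delta_k$, and so

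$$\|e_{k+1}\|_*\le\mu K\delta_k^2+4C\delta_k^2=K\delta_{k+1}^2.$$

At the last $k$ with $\delta_k\le\eta$, the claim gives $\|x_k-x^*\|_*\ge\delta_k/2>\eta/(2\mu)$. This bound does not depend on $\delta$, so $x^*$ is not Lyapunov stable. □

### B. The Case $p=1$

Theorem 2 does not extend to $p=1$, even under the column assumption of [1]. Take $A=[1\ \ 1]$, $b=2$, and $\lambda=1$, and write $s=x[1]+x[2]$. On the positive quadrant, $T(x)=2x/(1+s)$. This map preserves $x/s$ and divides $s-1$ by $1+s$. Hence $x^*=(\tfrac12,\tfrac12)^T$ is a Lyapunov stable fixed point, although it has two nonzero entries and $m=1$. It is not attracting, since every positive vector with $s=1$ is fixed. Thus, at $p=1$, [1, Theorem 2] has to be read with a notion of stability that includes attraction.

The same point minimizes $J$ globally, because

$$J(x)\ge(s-2)^2+2s=(s-1)^2+3\ge3=J(x^*).$$

So the auxiliary statement that all local minima are sparse [1, Theorem 1] fails at $p=1$. This reflects the familiar nonuniqueness of $\ell_1$-regularized solutions [12]. The statement is correct for $p<1$ and $\lambda>0$: if $x$ has support $S$ and $h\ne0$ is a null vector of $A$ supported in $S$, then $\tau\mapsto J_S(x+\tau h)$ is strictly concave near zero. Section III does not use the statement in either case.

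## V. Conclusion

For real data, a fixed $\lambda>0$, and $p\le1$, the descent property of regularized FOCUSS and the sparsity of its locally attracting fixed points are two instances of inequality (5). That inequality follows from expanding one square and applying one tangent bound. The argument also sharpens the guaranteed decrease per step and needs no assumption on the dictionary. If stability is understood in the sense of Lyapunov, sparsity still holds for $p<1$ but can fail for $p=1$.
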